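# THE WORST CASE OF THE OUTCOME-SPACE NORMAL CONE METHOD: SEARCH DIRECTION AND SCALE OF THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normal cone method of Thang, Kim and Hung maximizes a concave function plus $s$ products of concave functions, all positive, by searching the outcome space along one fixed direction. We determine its worst-case number of iterations up to constant factors, for fixed $s\ge2$, small tolerance $\varepsilon$ and exactly solved subproblems. If the components of the suitably normalized direction differ by a factor of at most $\kappa$, the worst case is $\Theta(\varepsilon^{-s/2}+(\kappa/\varepsilon)^{(s-1)/2})$. If one direction is used for all problems with optimal value at most $M$, where $M\ge16$, it is $\Theta(\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\ln M/\ln\ln M)$, with constants depending on that direction. Hence no direction chosen in advance gives a bound independent of the data. A direction computed from the ideal point does, and it attains the optimal order $\varepsilon^{-s/2}$.

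**Key words:** *generalized multiplicative programming, outer approximation, normal cone method, iteration complexity, lower bound*

**Mathematics Subject Classification:** *90C26, 90C29, 90C60*

## 1 Introduction

We study the problem

$$\max\ h(x)=\mathbf f_1(x)+\sum_{i=1}^s\mathbf f_{2i}(x)\mathbf f_{2i+1}(x)\quad\text{s.t.}\quad x\in X,\tag{$MP_X$}$$

where the $\mathbf f_j$ are differentiable, concave and positive on $X$. The set $X\subset\mathbb R^n$ is compact and is given by finitely many differentiable convex inequalities $g_i(x)\le0$ that satisfy the Slater condition. The optimal value is denoted by $h^*$.

Benson [5] solved this problem by branch and bound, and Ashtiani and Ferreira [4] by cutting planes in $\mathbb R^{2s+1}$. Thang, Kim and Hung [12] reduced the outcome space to $\mathbb R^{s+1}$. Their method moves from the best vertex of a polytope along a direction $-d$ and takes a cut from the normal cone at the boundary point reached. Any positive vector $d$ is allowed. They prove finite termination by a volume argument [12, Lemma 4.1]. No rate is stated, but the argument yields $O(\varepsilon^{-(s+1)})$ iterations, with a constant depending on the problem and on $d$.

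Better exponents are known in related settings. Dudley [6] approximated convex bodies in $\mathbb R^{s+1}$ with $O(\varepsilon^{-s/2})$ facets, and Arya and Mount [3] refined the constant for thin bodies. The same order holds for the adaptive schemes of Kamenev (see [8]) and for norm minimization methods in vector optimization [1, 2]. Pirani [10] proves an analogous bound for smooth d.c. programs, with a lower bound for uniform approximation. These works do not determine the cost of a prescribed search direction in a method that refines only its best vertex.

In this paper we determine that cost. Let $s\ge2$ be fixed and let $\varepsilon$ be small. Subproblems are solved exactly, and the worst case ranges over problems and over the choices that the method leaves open. Put $R=\sqrt{1+h^*}$. The *imbalance* of $d$ is the ratio of the largest to the smallest component of $(d_1/R,d_2,\dots,d_{s+1})$. For imbalance at most $\kappa$, the worst-case number of iterations has order

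$$\varepsilon^{-s/2}+(\kappa/\varepsilon)^{(s-1)/2}.\tag{1.1}$$

For a fixed $d$ and problems with $h^*\le M$, where $M\ge16$, it has order

$$\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\,\frac{\ln M}{\ln\ln M}.\tag{1.2}$$

By (1.1), imbalance does not affect the worst-case order up to the threshold $\kappa=\varepsilon^{-1/(s-1)}$, and it has a polynomial cost beyond. By (1.2), the number of iterations is unbounded for every fixed $d$ and small fixed $\varepsilon$, although the stopping test is relative.

The usual packing argument gives the product $\kappa^{(s-1)/2}\varepsilon^{-s/2}$ in place of the sum (1.1). To obtain the sum, we use the gradient of the objective as a second, approximate normal, which removes one dimension from the packing.

Section 2 recalls the method, and Section 3 collects the counting arguments. Upper bounds are proved in Section 4 and matching examples are built in Section 5. Section 6 concludes.

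## 2 The Method in Outcome Space

Let $p=s+1$, $f_1=\mathbf f_1$ and $f_{i+1}=\sqrt{\mathbf f_{2i}\mathbf f_{2i+1}}$. These functions are concave on $X$, and $h=\varphi\circ f$, where

$$\varphi(y)=y_1+\sum_{j=2}^p\max\{y_j,0\}^2 .$$

On $\mathbb R^p_+$ this is the objective of [12]. The positive parts make it convex, differentiable and nondecreasing on all of $\mathbb R^p$. Put

$$Z=f(X)-\mathbb R^p_+,\qquad z^I_j=\max_Xf_j,\qquad P^0=[0,z^I].$$

The point $z^I$ is the *ideal point*. Given $d\in\operatorname{int}\mathbb R^p_+$, iteration $k=0,1,\dots$ of the method of [12] is as follows.

- *Step 1.* Choose a vertex $v^k$ maximizing $\varphi$ over $P^k$, and put $\beta_k=\varphi(v^k)$.
- *Step 2.* Find an optimal solution $(x^k,t_k)$ of $\min\{t\mid f(x)\ge v^k-td,\ x\in X,\ t\ge0\}$. Put $z^k=v^k-t_kd$, $y^k=f(x^k)$ and $\alpha_k=\max_{l\le k}\varphi(y^l)$.
- *Step 3.* If $\beta_k-\alpha_k\le\varepsilon(1+\alpha_k)$, stop.
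- *Step 4.* Find $\xi=\xi^k\ge0$ and $\lambda\ge0$ with
$$\sum_j\xi_j\nabla f_j(x^k)=\sum_{i:\,g_i(x^k)=0}\lambda_i\nabla g_i(x^k),\qquad\sum_j\xi_j=1,\qquad\langle\xi,y^k-z^k\rangle=0.\tag{2.1}$$
Put $P^{k+1}=\{y\in P^k\mid\langle\xi^k,y\rangle\le\langle\xi^k,y^k\rangle\}$.

A *run* is any sequence of choices consistent with these steps. An iteration that reaches Step 4 is a *cutting iteration*. In such an iteration $t_k>0$, so $z^k\in\partial Z$, and (2.1) is solvable by [12, Proposition 3.4(i)].

**Proposition 2.1.** *A vector $\xi\ge0$ with sum $1$ is part of a solution of (2.1) if and only if $\langle\xi,z\rangle\le\langle\xi,z^k\rangle$ for all $z\in Z$.*

*Proof.* Necessity is [12, Proposition 3.4(ii)]. Conversely, $y^k\in Z$ and $y^k\ge z^k$ give $\langle\xi,y^k\rangle=\langle\xi,z^k\rangle$. So $x^k$ maximizes $\langle\xi,f\rangle$ over $X$, and the Karush–Kuhn–Tucker theorem supplies $\lambda$. □

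We write $e$ for a vector of ones and $|\cdot|$ for the Euclidean norm. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $s$, and $A\asymp B$ means $A\lesssim B\lesssim A$. In statements about a fixed $d$, the constant may also depend on $d$. Throughout, $s\ge2$ and $0<\varepsilon\le1/(16p)$.

The *normalized direction* $\delta$ is the multiple of $(d_1/R,d_2,\dots,d_p)$ whose largest component is $1$. Let

$$1=\kappa_1\le\kappa_2\le\dots\le\kappa_p$$

be the numbers $1/\delta_j$ in increasing order. The imbalance is $\kappa_p$.

From here to the end of Section 4, we divide $y_1$ by $R^2$ and the other outcome coordinates by $R$. This divides $\varphi$ by $R^2$ and preserves its form. The optimal value becomes $\varphi^*=h^*/R^2$, and $P^0\subset[0,1]^p$. We rescale $t_k$ and $\xi^k$ so that $z^k=v^k-t_k\delta$ and $\max_j\xi^k_j=1$. Put

$$\mu_k=\langle\xi^k,\delta\rangle,\qquad\nu_k=\langle\nabla\varphi(z^k),\delta\rangle,\qquad\gamma_k=\varphi(v^k)-\varphi(z^k).$$

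Then $1/\kappa_p\le\mu_k\le p$, $\ 0\le\nabla\varphi(z^k)\le2e$ and $\nu_k\le2p$.

**Proposition 2.2.** *For cutting iterations $k,l$,*

$$\langle\xi^k,z^k-z^l\rangle\ge0,\qquad\text{and}\qquad\langle\xi^k,z^k-z^l\rangle\ge t_l\mu_k\ \text{ if }k<l,\tag{2.2}$$

$$\varepsilon/2<\gamma_k\le t_k\nu_k+st_k^2,\qquad0\le\varphi^*-\varphi(z^k)\le\gamma_k.\tag{2.3}$$

*In particular, $t_k\gtrsim\varepsilon$.*

*Proof.* The inequalities (2.2) hold because $z^l\in Z$, and because $v^l\in P^{k+1}$ for $k<l$. In the original units, failure of the stopping test gives

$$R^2\le1+\beta_k<(1+1/\varepsilon)(\beta_k-\alpha_k).$$

Since $y^k\ge z^k$, we get $\gamma_k\ge(\beta_k-\alpha_k)/R^2>\varepsilon/2$. The upper bound on $\gamma_k$ holds because $\max\{\cdot,0\}^2$ has a $2$-Lipschitz derivative. Finally, $\varphi(z^k)\le\varphi^*\le\varphi(v^k)$. □

## 3 Bases of the Analysis

### 3.1 Three counting lemmas

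The first lemma is Dudley's packing argument [6], written with a weighted form of Minty's parametrization [9].

**Lemma 3.1.** *Let pairs $(z^k,\xi^k)\in\mathbb R^m\times\mathbb R^m$ satisfy $\langle\xi^k-\xi^l,z^k-z^l\rangle\ge\tau>0$ for $k\ne l$. Suppose that the $z^k_j$ lie in an interval of length $a_j$ and the $\xi^k_j$ in an interval of length $b_j$. Then there are at most $\prod_j\big(1+\sqrt{ma_jb_j/\tau}\big)$ pairs.*

*Proof.* By continuity we may assume $a_j,b_j>0$. Put $w^k_j=\sqrt{b_j/a_j}\,z^k_j+\sqrt{a_j/b_j}\,\xi^k_j$. These numbers lie in an interval of length $2\sqrt{a_jb_j}$. From $(A+B)^2\ge4AB$ we get $|w^k-w^l|^2\ge4\tau$. So a half-open cube of side $2\sqrt{\tau/m}$ contains at most one $w^k$. □

If all differences $\xi^k-\xi^l$ lie in a subspace, we may first project both vectors onto that subspace.

The next lemma concerns finitely many pairs $(r_k,\sigma_k)$ with $\sigma_k>0$. The *weight* of a group of indices is $(\max\sigma_k)(\max r_k-\min r_k)$, taken over that group.

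**Lemma 3.2.** *Suppose that the $\ln\sigma_k$ lie in an interval of length $\Lambda$, and that points $U^k\in\mathbb R^p$ satisfy*

$$\sigma_k(r_k-r_l)\le|U^k-U^l|\le D\quad\text{for all }k,l.$$

*For $0<\chi<1$, the indices can be split into $O(\chi^{-p})$ groups of weight at most $2D$ and at most $1+2\Lambda/\ln(1/\chi)$ groups of weight at most $\sqrt\chi D$.*

*Proof.* Translate so that $\min r_k=0$. Then $\sigma_kr_k\le D$ for all $k$. Group the indices with $\sigma_kr_k\le\chi D$ by $\sigma_k$, using intervals whose endpoints have ratio $\chi^{-1/2}$. This gives the groups of the second kind.

Group the other indices by the integer $\lceil\log_2r_k\rceil$. These groups have weight at most $2D$. Choose one index from each group with an even integer. Two chosen indices satisfy $r_l\le r_k/2$ in some order, so $|U^k-U^l|\ge\sigma_kr_k/2>\chi D/2$. Hence there are $O(\chi^{-p})$ such groups. The same holds for the odd integers. □

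For the examples, put $c=1/(2p)$. For $S\subset\{1,\dots,p\}$, let $\varphi_S$ be the sum of those terms of $x_1+x_2^2+\dots+x_p^2$ whose index is in $S$, and let

$$X_S=\{x\in\mathbb R^S\mid x\ge ce,\ \varphi_S(x)\le1\}.$$

**Lemma 3.3.** *Let $|S|=q\ge2$ and $\lambda>0$. Let $Q\supset X_S$ be a polyhedron defined by $m$ inequalities, with $\varphi_S\le1+\lambda$ on $Q$. Then $m\gtrsim\lambda^{-(q-1)/2}$.*

*Proof.* Every point of $T=\{x\ge ce\mid\varphi_S(x)=1+2\lambda\}$ violates one of the inequalities. If $x,x'\in T$ violate the same one, so does their midpoint, which is therefore outside $X_S$. This gives

$$1<1+2\lambda-\tfrac14\sum_{j\in S\setminus\{1\}}(x_j-x'_j)^2 .$$

Delete the coordinate $\min S$. The image of $T$ contains the cube $[c,2c]^{q-1}$, and it is covered by $m$ sets of diameter at most $\sqrt{8\lambda}$. Comparing volumes proves the claim. □

### 3.2 Counting the cuts of a given inclination

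A small $\mu_k$ means that the cutting hyperplane is nearly parallel to the search direction. Put

$$\Pi(\mu)=\prod_{j=2}^{s}\min\{\kappa_j,1/\mu\}^{1/2}.$$

**Proposition 3.4.** *For $0<\mu\le2p$, the number of cutting iterations with $\mu/2<\mu_k\le\mu$ is*

$$\lesssim\sqrt\mu\,\varepsilon^{-s/2}+\Pi(\mu)\,\varepsilon^{-(s-1)/2}.$$

*Proof.* At the cost of a factor $p$, fix an index $i$ with $\xi^k_i=1$. Fix also an index $o$ with $\delta_o=1$. We have $0\le\xi_j^k\le\min\{1,\mu/\delta_j\}$. If $\mu<1$, then $\delta_i\le\mu$ and $i\ne o$, and therefore

$$\prod_{j\ne i}\min\{1/\delta_j,1/\mu\}^{1/2}=\prod_{j\ne i,o}\min\{1/\delta_j,1/\mu\}^{1/2}=\Pi(\mu)\ge1.\tag{3.1}$$

If $\mu\ge1$, all these products are $\asymp1$.

*(a) Long steps.* Let $0<\tau\le1$ and consider the iterations with $t_k\ge\tau$. Put $\hat z^k_j=\max\{z^k_j,-\tau\}$. Then

$$\hat z^k\in[-1,1]^p,\qquad z^k\le\hat z^k\le y^k,\qquad\hat z^k\le v^k-\tau\delta .$$

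So $\hat z^k$ lies in $Z$ and on the $k$-th cutting hyperplane. As in (2.2), we get $\langle\xi^k-\xi^l,\hat z^k-\hat z^l\rangle\ge\tau\mu/2$ for $k\ne l$. By Lemma 3.1, applied to the coordinates $j\ne i$, there are $\lesssim\Pi(\mu)\tau^{-s/2}$ such iterations.

If $\mu\ge1$, take $\tau\asymp\varepsilon$ below all the $t_k$, and the proof is complete. From now on let $\mu<1$ and $\tau=\sqrt{\varepsilon/(4s)}$. Since $s\ge2$, we have $\tau^{-s/2}\lesssim\varepsilon^{-(s-1)/2}$. It remains to count the iterations with $t_k<\tau$. For these $z^k\in[-1,1]^p$, and (2.3) gives

$$t_k\nu_k\ge\gamma_k/2>\varepsilon/4.\tag{3.2}$$

*(b) Short steps with $\nu_k<4\mu$.* Here $t_k>\varepsilon/(16\mu)$. By (2.2), Lemma 3.1 applies with separation $\varepsilon/32$. Since $\xi^k_i=1$ and $\xi_o^k\le\mu$, the count is $\lesssim\varepsilon^{-(s-1)/2}(1+\sqrt{\mu/\varepsilon})$.

*(c) Short steps with $\nu_k\ge4\mu$.* Fix powers of two $t,\nu$, and consider the iterations with $t/2<t_k\le t$ and $\nu/2<\nu_k\le\nu$. By (2.3) and (3.2), their values $\varphi(z^k)$ lie in an interval of length $2t\nu$. Split them into $O(1)$ classes in which these values differ by at most $t\nu/96$. Within a class, convexity gives

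$$\langle\nabla\varphi(z^k),z^k-z^l\rangle\ge-t\nu/96.\tag{3.3}$$

Define

$$\lambda_k=\frac{\mu-\mu_k}{\nu_k-\mu\,\partial_i\varphi(z^k)},\qquad n^k=\frac{\xi^k+\lambda_k\nabla\varphi(z^k)}{1+\lambda_k\partial_i\varphi(z^k)} .$$

Then $0\le\lambda_k\le\mu/\nu_k\le\min\{1/4,2\mu/\nu\}$, so the denominator of $n^k$ lies in $[1,3/2]$. By the choice of $\lambda_k$,

$$n^k_i=1,\qquad\langle n^k,\delta\rangle=\mu,\qquad0\le n^k_j\le\min\{3/2,\mu/\delta_j\}.\tag{3.4}$$

For $k<l$, (2.2) and (3.3) yield

$$\langle n^k,z^k-z^l\rangle\ge\frac{t\mu}6-\frac{t\mu}{48},\qquad\langle n^l,z^l-z^k\rangle\ge-\frac{t\mu}{48}.$$

Add these inequalities and use the two equations in (3.4) to eliminate the coordinates $i$ and $o$:

$$\sum_{j\ne i,o}(n^k_j-n^l_j)\big[(z^k_j-\delta_jz^k_o)-(z^l_j-\delta_jz^l_o)\big]\ge t\mu/8 .$$

By Lemma 3.1 and (3.1), the class has $\lesssim\Pi(\mu)t^{-(s-1)/2}$ elements. Sum over the powers of two $t>\varepsilon/(4\nu)$, and then over the powers of two $\nu\le4p$. Both series are geometric, and the total is $\lesssim\Pi(\mu)\varepsilon^{-(s-1)/2}$. □

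## 4 The Number of Iterations

**Theorem 4.1.** *Every run stops, and its number of iterations is*

$$\lesssim\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\sqrt{\kappa_2\cdots\kappa_s}\,\Big(1+\ln\frac{\kappa_p}{\kappa_s}\Big)\ \lesssim\ \varepsilon^{-s/2}+(\kappa_p/\varepsilon)^{(s-1)/2}.$$

*Proof.* Sum the bound of Proposition 3.4 over the powers of two $\mu\in[1/\kappa_p,2p]$. The sum of the $\sqrt\mu$ is $O(1)$. For $\mu\ge1/\kappa_s$ we have $\Pi(\mu)\le\sqrt{\kappa_2\cdots\kappa_{s-1}/\mu}$, and these terms add up to $O(\sqrt{\kappa_2\cdots\kappa_s})$. Each of the remaining $O(1+\ln(\kappa_p/\kappa_s))$ values of $\mu$ has $\Pi(\mu)=\sqrt{\kappa_2\cdots\kappa_s}$. The second inequality follows from $1+\ln x\le2\sqrt x$. □

**Corollary 4.2.** *With $d=\big(\sqrt{1+\varphi(z^I)},1,\dots,1\big)$ in the original units, every run takes $\lesssim\varepsilon^{-s/2}$ iterations, with a constant depending only on $s$.*

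*Proof.* We have $h^*\le\varphi(z^I)\le ph^*$, so $\kappa_p\le\sqrt p$. □

For a fixed $d$, only $\delta_1$ can be small, and Theorem 4.1 is logarithmic in $h^*$. We now find the exact growth.

**Theorem 4.3.** *Fix $d$, and let $\varepsilon$ be sufficiently small in terms of $s$ and $d$. If $M\ge16$ and $h^*\le M$, the number of iterations of every run is at most a constant multiple of (1.2).*

*Proof.* Put $L=\ln M$ and $c_0=\min_{j\ge2}\delta_j$. Then $c_0\gtrsim1$ and $\delta_1\gtrsim M^{-1/2}$, so $\kappa_s\lesssim1$ and $\Pi\lesssim1$. If $L\le\varepsilon^{-1/2}$, Theorem 4.1 suffices. Assume therefore that $L>\varepsilon^{-1/2}$.

By Proposition 3.4, the cutting iterations with $\mu_k>\varepsilon^2$ or $\mu_k\le2\delta_1$ number

$$\lesssim\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\ln(1/\varepsilon)\lesssim\varepsilon^{-s/2}.$$

We count the others in four steps.

*Step 1: the points lie near a sphere.* Since $\mu_k\le\varepsilon^2<c_0$, we have $\xi^k_1=1$. Since $\mu_k>2\delta_1$, the other components have sum $\asymp\mu_k$. So we may write

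$$\xi^k=(1,\eta^k/\sigma_k),\qquad\langle\eta^k,e\rangle=1,\qquad z^k=(z^I_1-r_k,u^k),$$

with $\sigma_k\asymp1/\mu_k$. The $\ln\sigma_k$ lie in an interval of length $O(L)$. Also $\varepsilon\lesssim t_k\le1/c_0$, because $(z_1^I,0)\in Z$. Fix a power of two $t$ and keep the iterations with $t/2<t_k\le t$. By (2.2),

$$\langle\eta^k,u^k-u^l\rangle-\sigma_k(r_k-r_l)\ \ge\ \begin{cases}c_0t/2&\text{if }k<l,\\0&\text{always.}\end{cases}\tag{4.1}$$

Put $\rho=\sqrt{\varphi^*-z^I_1}$. From $\varphi(v^k)\ge\varphi^*$ we get $|u^k|\ge\rho-\sqrt s\,t$. The point $(z^I_1,0)$ satisfies the $k$-th cut, so $r_k\le1/\sigma_k\lesssim t^2$. Together with $\varphi(z^k)\le\varphi^*$ and $u^k\ge-te$, this gives $|u^k|\le\rho+O(t)$. Thus the norms $|u^k|$ lie in an interval of length $O(t)$.

We always use Lemma 3.2 with $\chi=L^{-1/(2p)}$. It then gives

$$O(\sqrt L)\text{ groups of weight}\le2D\quad\text{and}\quad O(L/\ln L)\text{ groups of weight}\le L^{-1/(4p)}D.\tag{4.2}$$

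For the indices with $|u^k|<4st$, take $U^k=(0,u^k)$ and $D=8st$. By (4.1) and Lemma 3.1, each group has $O(1)$ elements. So these indices number $O(L/\ln L)$.

Split the other indices into $O(1)$ classes in which $|u^k|$ varies by at most $c_0t/64$. Fix a class, and divide its $u^k$ and $\sigma_k$ by its largest norm. Then (4.1) holds with $c_0t/2$ replaced by a number $\tau$, where $t\lesssim\tau\le1$, and

$$1-\tau/32\le|u^k|\le1 .$$

Before the division we had $\langle u^k,e\rangle\ge|u^k|-2st\ge|u^k|/2$. Hence $w^k=u^k/\langle u^k,e\rangle$ satisfies $1/\sqrt s\le|w^k|\le2$ and

$$\langle w^k,u^k-u^l\rangle\ge|w^k|\,(|u^k|-|u^l|)\ge-\tau/16.\tag{4.3}$$

*Step 2: cells and groups.* Assign to $k$ the least $\theta\in\{\sqrt\tau,2\sqrt\tau,4\sqrt\tau,\dots\}$ with $|\eta^k-w^k|\le\theta$. Then $\theta\le6$, so there are $O(\ln(1/\varepsilon))=O(\ln L)$ possible values. Fix one and put $a=\theta^2/\tau\ge1$.

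Both $\eta^k$ and $w^k$ lie in a bounded part of a hyperplane of $\mathbb R^s$. So the indices split into $O(\theta^{-(s-1)})$ cells, in each of which $w^k$ and $\eta^k$ vary by at most $\theta/8$. Fix a cell, and let $\bar u,\bar w,\bar\eta$ be the vectors of one of its members. Since $u^k=|u^k|\,w^k/|w^k|$, within the cell we have

$$|u^k-\bar u|\lesssim\theta,\qquad\langle\bar w,\bar u-u^k\rangle=\frac{|\bar u|^2-|u^k|^2+|\bar u-u^k|^2}{2\langle\bar u,e\rangle}=O(\theta^2).$$

Moreover, (4.1) gives

$$\sigma_k(r_k-r_l)\le|\langle\bar w,u^k-u^l\rangle|+2\theta|u^k-u^l|.$$

So Lemma 3.2 applies with $U^k=(2\langle\bar w,u^k\rangle,4\theta u^k)$ and $D\lesssim\theta^2$.

*Step 3: the size of a group.* We claim that a group of weight $\omega$ has

$$\lesssim a^{(s-2)/2}\big(1+\sqrt{\omega/\tau}\big)\tag{4.4}$$

elements. If $a=1$, apply Lemma 3.1 to the points $(u^k,-r_k)$ and the vectors $(\eta^k,\sigma_k)$.

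If $a>1$, then $A=|\bar\eta-\bar w|>\theta/2$. Put $b=(\bar\eta-\bar w)/A$. The affine function $\langle b,\,\cdot-(\bar\eta+\bar w)/2\rangle$ takes values in $[A/4,3A/4]$ at the $\eta^k$ and in $[-3A/4,-A/4]$ at the $w^k$. It therefore vanishes at a point

$$n^k=(1-\lambda_k)\eta^k+\lambda_kw^k,\qquad1/4\le\lambda_k\le3/4.$$

Put $\sigma'_k=(1-\lambda_k)\sigma_k$. Combining (4.1) and (4.3), in both orders of $k\ne l$, gives

$$\langle n^k-n^l,u^k-u^l\rangle-(\sigma'_k-\sigma'_l)(r_k-r_l)\ge\frac\tau4-\frac{2\tau}{16}=\frac\tau8 .$$

The differences $n^k-n^l$ have length $O(\theta)$ and are orthogonal to both $e$ and $b$. Since $b\perp e$, they lie in a subspace of dimension $s-2$. Lemma 3.1 now gives (4.4).

*Step 4: summation.* There are $O((a\tau)^{-(s-1)/2})$ cells. By (4.2) and (4.4), the indices with the given $\theta$ number

$$\lesssim\tau^{-(s-1)/2}\Big(\sqrt L+L^{1-1/(8p)}+\frac{L}{\sqrt a\,\ln L}\Big).$$

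Sum over the $O(\ln L)$ values of $\theta$, for which $\sqrt a=1,2,4,\dots$. The result is $\lesssim t^{-(s-1)/2}L/\ln L$, and this bound also covers the indices with $|u^k|<4st$. Summing over the powers of two $t\gtrsim\varepsilon$ completes the proof. □

## 5 Worst-Case Examples

We return to the original units. Each example specifies $X$ and $f_1,\dots,f_p$. It becomes a problem $(MP_X)$ on taking $\mathbf f_1=f_1$ and $\mathbf f_{2i}=\mathbf f_{2i+1}=f_{i+1}$.

**Example 5.1 (the tolerance).** This is the classical obstruction to approximating a curved boundary. Let $X=X_S$ with $S=\{1,\dots,p\}$, and let $f(x)=x$. Then $h^*=1$. If the method stops at iteration $k$, then $P^k\supset X$ and $\varphi\le1+2\varepsilon$ on $P^k$. Lemma 3.3 gives $k+2p\gtrsim\varepsilon^{-s/2}$. This holds for every $d$, and indeed for every way of choosing valid linear cuts.

**Example 5.2 (the direction).** Let $\delta$ be any normalized direction and let $2\le j\le s$. We construct a problem and a vector $d$, with normalized direction $\delta$, for which every run takes

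$$\gtrsim(\kappa_j/\varepsilon)^{(p-j)/2}\tag{5.1}$$

iterations. As in Nemirovski's example for Kelley's method [7, Chapter XV], the method must approximate a curved set of lower dimension before it learns anything about one further coordinate.

Let $S$ consist of the $q=p+1-j$ indices that carry $\kappa_j,\dots,\kappa_p$, and choose $o\notin S$ with $\delta_o=1$. Put $a=4p\varepsilon\le1/4$, $X=X_S$ and

$$f_i(x)=x_i\ \ (i\in S),\qquad f_o(x)=1+a(1-\varphi_S(x)),\qquad f_i(x)=1\ \text{ otherwise}.$$

Since $a\le1/4$, the function $h$ increases with $\varphi_S$ on $X$. So $h^*=p-q+1\le p-1$. Also $1+a/2\le z^I_o\le1+a$. Take $d=(R\delta_1,\delta_2,\dots,\delta_p)$. Then $d_o\ge1$, and $d_i\le\sqrt p/\kappa_j$ for $i\in S$.

Suppose that $P^k$ is the product of a polytope $Q^k\subset[0,1]^S$ and the intervals $[0,z^I_i]$, $i\notin S$. This is true for $k=0$. Then $v^k_i=z^I_i$ for $i\notin S$, and $v^k_S$ maximizes $\varphi_S$ over $Q^k\supset X_S$. Consequently

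$$\beta_k-\alpha_k\ge a/2>\varepsilon(1+\alpha_k),$$

and the method does not stop.

Put $\lambda=2p^{3/2}a/\kappa_j$. Since $v^k_S\le x^k+t_kd_S$, we have $\varphi_S(v^k_S)\le1+2p^{3/2}t_k/\kappa_j$. So if $\varphi_S(v^k_S)>1+\lambda$, then $t_k>a$, and $z^k_i<1\le y^k_i$ for all $i\notin S$. The last equation of (2.1) then forces $\xi^k_i=0$ for $i\notin S$, so $P^{k+1}$ is again such a product.

The run therefore reaches an index $k$ with $\varphi_S\le1+\lambda$ on $Q^k$. As $Q^k$ is defined by $k+2q$ inequalities, Lemma 3.3 gives (5.1).

**Example 5.3 (the scale of the data).** Fix $d$, let $\varepsilon$ be sufficiently small in terms of $s$ and $d$, and let $L=\ln M\ge\varepsilon^{-1/2}$. We construct a problem with affine $\mathbf f_j$ and $h^*\le M$, together with a run that takes

$$\gtrsim\varepsilon^{-(s-1)/2}L/\ln L\tag{5.2}$$

iterations. We first run the method on a cylinder. We then bevel the rim of the cylinder at many places that the run has not visited. The facets of each bevel can only be found one after another.

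Write $x=(x_1,u)\in\mathbb R\times\mathbb R^s$, and put $R_0=\sqrt{M/3}$ and $f(x)=(R_0^2x_1,R_0u)$. We describe the outcome space in the coordinates $x$. There the objective is $x_1+|u|^2$, and the direction is a multiple of a vector $(a_0,\bar d)$ with $|\bar d|=1$. Here $\bar d$ depends only on $d$, and $0<a_0\lesssim M^{-1/2}$. We measure $t_k$ along $(a_0,\bar d)$ and write $z^k=(z^k_1,\zeta^k)$. Our feasible sets will have $x_1+|u|^2\le3$, so the method can stop only when

$$x_1+|u|^2\le3+4\varepsilon\quad\text{on }P^k.\tag{5.3}$$

Put

$$B=\{u\ge ce\mid|u|\le1\},\qquad B^-=B-\mathbb R^s_+,\qquad\Sigma=\{w\ge2ce\mid|w|=1\}.$$

The set $\Sigma$ has positive measure on the sphere. A *vertical cut at* $\zeta\in\partial B^-$ is an inequality $\langle\eta,u\rangle\le\langle\eta,\zeta\rangle$ valid on $B^-$, with $\eta\ge0$ and $|\eta|=1$. For $w\in\Sigma$ and small $\varepsilon$,

$$\text{a vertical cut at }\zeta\text{ is violated by }(1+3\varepsilon)w\text{ only if }\langle w,\zeta\rangle>1-3\varepsilon.\tag{5.4}$$

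To see this, suppose first that $\eta\ge ce$. Then $\zeta=\eta$ and (5.4) is immediate. Suppose next that $\min_j\eta_j\le c$. Then $\max_{u\in B}\langle\eta,u\rangle-\langle\eta,w\rangle>0$, because the only unit outer normal of $B$ at $w$ is $w$. By compactness this difference has a positive lower bound, so such a cut is not violated at all. In particular, this covers the upper bounds on $u$ in $P^0$.

*The first phase.* Start any run on $X_0=[1,2]\times B$, for which $Z=(-\infty,2]\times B^-$. Let $\Gamma\ge3$ be a constant chosen below, and assume $(\Gamma+4)\varepsilon\le2c$. Let $k_0$ be the first index with $|u|\le1+\Gamma\varepsilon$ on $P^{k_0}$.

By induction, each iteration $k<k_0$ has $v^k_1=2$, fails (5.3), and has $\Gamma\varepsilon<t_k\lesssim1$. Its cut is vertical because $z^k_1<2$. Scale the normals of these cuts to have sum $1$. Then (2.2) and Lemma 3.1, in dimension $s-1$, give

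$$k_0\lesssim(\Gamma\varepsilon)^{-(s-1)/2},$$

with a constant independent of $\Gamma$.

For each solution $x^k=(x_1^k,\tilde u^k)$ with $k<k_0$, discard the $w\in\Sigma$ with $\langle w,\tilde u^k\rangle\ge1-4\varepsilon$. Each discarded set has measure $\lesssim\varepsilon^{(s-1)/2}$. Fix $\Gamma$ so large that at least half of the measure of $\Sigma$ remains. In the remainder choose a maximal set $W$ with mutual distances greater than $2\sqrt{6\Gamma\varepsilon}$. Then $|W|\gtrsim\varepsilon^{-(s-1)/2}$. The cap

$$C_w=\{u\mid|u|\le1+\Gamma\varepsilon,\ \langle w,u\rangle\ge1-4\varepsilon\}$$

lies within distance $\sqrt{6\Gamma\varepsilon}$ of $w$. So the caps $C_w$, $w\in W$, are pairwise disjoint, and for small $\varepsilon$ all coordinates of their points exceed $c$.

*The problem.* Put

$$K=\Big\lfloor\frac L{10\ln L}\Big\rfloor,\qquad\Delta=\frac\varepsilon K,\qquad a_i=\Big(\frac3\Delta\Big)^ia_0,\qquad b_i=1-4\varepsilon+(i-1)\Delta .$$

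Since $\varepsilon$ is small, $L$ is large and $K\asymp L/\ln L$. From $3/\Delta\le L^3$ we get $a_K\le M^{0.3}a_0\le1/7$. Let $X$ be the set of points of $X_0$ that satisfy

$$x_1+a_i(\langle w,u\rangle-b_i)\le2\qquad(w\in W,\ 1\le i\le K).\tag{5.5}$$

We call this inequality $(w,i)$. The set $X$ satisfies the Slater condition and has the same ideal point as $X_0$. It contains every $x^k$ with $k<k_0$. Hence the first phase is also the beginning of a run on $X$.

The new set $Z$ consists of the points of $(-\infty,2]\times B^-$ that satisfy (5.5). One inclusion holds because (5.5) has nonnegative coefficients. For the other, take such a point and form its componentwise maximum with $(1,ce)$. The result lies in $X_0$. If its $u$-part is in no cap, (5.5) holds trivially. If its $u$-part is in a cap, that part was not changed, and (5.5) holds both for the old $x_1$ and for $x_1=1$.

Thus in each later cutting iteration $z^k_1<2$, and either $\zeta^k\in\partial B^-$ or some inequality $(w,i)$ is tight at $z^k$. We continue the run with a vertical cut at $\zeta^k$ in the first case and with the tight inequality otherwise. Proposition 2.1 allows these choices.

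*The facets appear in order.* Fix $w\in W$ and a cutting iteration $k\ge k_0$. Let $j$ be the largest index such that $(w,j)$ was used as a cut before iteration $k$, with $j=0$ if there is none. We claim that for $1\le i\le K+1$,

$$\langle w,\zeta^k\rangle\ge b_i\quad\Longrightarrow\quad i\le j+1.\tag{5.6}$$

Write $v^k=(v^k_1,u)$. Then $u\ge\zeta^k$ and $|u|\le1+\Gamma\varepsilon$, so $u$ lies in $C_w$ and in no other cap. Since $v^k$ maximizes the objective, $v_1^k$ is the largest height of $P^k$ above $u$. Only the bound $x_1\le2$ and the cuts $(w,i')$ with $i'\le j$ can determine this height. Hence $2-v^k_1\le a_j(\Gamma+4)\varepsilon\le a_j$. Moreover,

$$2c\,t_k\le t_k\langle w,\bar d\rangle=\langle w,u-\zeta^k\rangle\le(\Gamma+4)\varepsilon,$$

so $t_k\le1$. It follows that $2-z^k_1\le a_j+a_0\le2a_j$. If $i\ge j+2$, inequality $(w,i-1)$ at $z^k$ would give $2-z^k_1\ge a_{i-1}\Delta\ge3a_j$. This contradiction proves (5.6).

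If $(w,i)$ is tight at $z^k$, then $\langle w,\zeta^k\rangle>b_i$. So the index $j$ grows by at most one with each cut.

*Every bevel is needed.* For $w\in W$, consider the point $(2-\varepsilon,(1+3\varepsilon)w)$. By (5.4) and $\zeta^k\le\tilde u^k$, it lies in $P^{k_0}$. It satisfies all of (5.5), because $a_K\le1/7$ and the caps are disjoint. Its objective value exceeds $3+4\varepsilon$. By (5.3), a vertical cut must remove it before the method stops.

At that iteration (5.4) gives $\langle w,\zeta^k\rangle>b_{K+1}$, so $j=K$ by (5.6). Hence all the inequalities $(w,1),\dots,(w,K)$ have been used as cuts. The run makes at least $K|W|$ cuts, which proves (5.2).

We now combine the examples with the upper bounds.

**Theorem 5.4.** *Let $s\ge2$ and $0<\varepsilon\le1/(16p)$. Each worst case below is taken over problems $(MP_X)$ and over runs.*

i) *For every normalized direction $\delta$, the worst-case number $N$ of iterations satisfies*

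$$\sum_{j=1}^s\Big(\frac{\kappa_j}\varepsilon\Big)^{(s+1-j)/2}\lesssim N\lesssim\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\sqrt{\kappa_2\cdots\kappa_s}\,\Big(1+\ln\frac{\kappa_p}{\kappa_s}\Big).$$

ii) *For every $\kappa\ge1$, the worst case over directions of imbalance at most $\kappa$ is*

$$\asymp\varepsilon^{-s/2}+(\kappa/\varepsilon)^{(s-1)/2}.$$

iii) *For every fixed $d$, every $\varepsilon$ sufficiently small in terms of $s$ and $d$, and every $M\ge16$, the worst case over problems with $h^*\le M$ is*

$$\asymp\varepsilon^{-s/2}+\varepsilon^{-(s-1)/2}\,\frac{\ln M}{\ln\ln M},$$

*with constants depending only on $s$ and $d$.*

*Proof.* Part i) follows from Theorem 4.1 and Examples 5.1 and 5.2. For ii), use Theorem 4.1 and apply i) to $\delta=(1,1/\kappa,\dots,1/\kappa)$. The upper bound in iii) is Theorem 4.3. Example 5.1 gives the first term of the lower bound, which dominates when $\ln M<\varepsilon^{-1/2}$. Otherwise Example 5.3 gives the second term. □

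## 6 Conclusions

For two or more products, the finite termination theorem of [12] can be sharpened to the bounds (1.1) and (1.2), and no further apart from constant factors. Scaling the first component of the direction as in Corollary 4.2 removes the dependence on the data and needs no extra subproblem. By Example 5.1, no choice of linear cuts with the same stopping test has a better worst-case order.

We have counted iterations only, and not the work of maintaining the vertex sets. The case $s=1$ is not covered. For an individual normalized direction, Theorem 5.4(i) is tight up to the logarithmic factor when $\kappa_2\asymp\kappa_s$, which always holds for $s=2$. The exact order for the other directions remains open.
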